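# Model-Agnostic Private Learning Needs Raw Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A small sample of unlabeled public records makes every class of finite VC dimension learnable with differential privacy. We ask whether something less revealing can play the same role, such as a pre-trained model, synthetic data, or noisy records. We prove that it cannot. Let $R$ be any algorithm that reads $m$ unlabeled records, and suppose that its output lets every learning task of dimension $d$ be solved privately to error $\alpha$ from $n$ examples. Then on *every* distribution without heavy atoms, the output of $R$ determines $\Omega(d/\alpha)$ of its input records, up to $O(\alpha n/d+\log(md/\alpha))$ bits per record. This holds however long the records are. Both quantities are tight up to logarithmic terms. We then characterize the sources of public information that make all VC classes privately learnable. They are exactly those from which an attacker with samples of the population can recover an input record verbatim, with probability bounded away from zero.

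## 1 Introduction

Differentially private learning is much more limited than ordinary learning. Even thresholds on an infinite line cannot be learned privately [3]. Unlabeled public data removes this limitation. With it, every class of finite VC dimension is privately learnable, at a cost that does not depend on the domain [1, 6, 7]. Bassily, Thakkar and Thakurta [6] stress that the remedy is *model-agnostic*: one public sample serves whatever learner we later choose.

The remedy has a price, since someone's records must be published. Where records are sensitive, one would rather publish something derived from them, such as a pre-trained model, a synthetic dataset, or records that have been perturbed or redacted. A release that is itself differentially private cannot work, because the whole pipeline would then be a private learner. This leaves the wide range of releases that are not differentially private but still keep every record from being reconstructed.

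We show that no release in this range works. Our converse to [6] has four features. (i) The release algorithm is arbitrary, and it may read a very large dataset. (ii) The conclusion is reconstruction of records, rather than a failure of differential privacy. (iii) The conclusion holds on every distribution without heavy atoms, including the one on which the release is actually run. (iv) The bounds on the number of records and on the missing bits are both nearly tight.

**Related Work:** Learning with public data goes back to Beimel, Nissim and Stemmer [7]. The knowledge-transfer method of Papernot et al. [21] was analyzed in [6]. Later work improved the sample bounds [1, 18] and gave oracle-efficient learners [9]. All of these use raw public records. The closest lower bound is due to Alon, Bassily and Moran [1]: a class of infinite Littlestone dimension needs $\Omega(1/\alpha)$ public examples. That bound counts the records that are read. It says nothing about what a summary of many records must contain.

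Blanchard, Shetty and Rakhlin [8] characterize the known families of marginals under which VC classes are privately learnable. Our Theorem 4.2 answers the corresponding question for side information computed from data. Lower bounds on memorization [5, 10] concern supervised learners on specially constructed distributions. Ours concerns an algorithm that sees neither labels nor the task, on an arbitrary distribution. It is a reconstruction theorem in the spirit of Dinur and Nissim [13], and it gives formal support to concerns about public pre-training raised in [22].

**Our Techniques:** We take a small task that is hard to learn privately, and color the records at random with the points of that task. This produces a hard task on the original domain. The release algorithm does not know the coloring, so it behaves as it would on the original distribution.

We then split its input, given its output, into records that are nearly determined and records that are well spread. A second-moment calculation shows that the spread records tell the learner almost nothing, even though the learner knows the coloring. The release is therefore worth no more than the records it nearly determines, and these must be numerous.

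The splitting step is the density-restoring partition of Göös, Pitassi and Watson [17]. Our use of it is inspired by presampling in cryptography [12, 23] and by spread set families [4]. The new step is the reduction from an arbitrary release to a few raw public examples.

### 1.1 Our Contributions

**Every useful release exposes records:** In Section 3 we prove our main result. A task here is a total or partial concept class.

**Informal Theorem 1.1** (Corresponding to Theorems 3.1 and 3.6). *Suppose that a release computed from $m$ records allows every task of VC dimension $d$ to be learned to error $\alpha$ from $n$ examples with $(1,\frac{1}{100n})$-differential privacy. Then on every distribution without heavy atoms, $\Omega(d/\alpha)$ input records can be decoded from the release and $O(\alpha n/d+\log(md/\alpha))$ extra bits per decoded record. Conversely, $\tilde O(d/\alpha)$ records with $u\ge1$ bits erased from each are sufficient, with $n=\tilde O(ud/\alpha)$.*

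The ratio $\alpha n/d$ is the overhead of private learning relative to non-private learning. So hiding $u$ bits of every public record multiplies the private sample size by roughly $u$.

**A characterization of useful public information:** In Section 4 the learner may see any finite number of independent releases.

**Informal Theorem 1.2** (Corresponding to Theorem 4.2). *A release algorithm makes all VC classes privately learnable if and only if the following attack exists. Given one release and a bounded number of fresh samples, the attacker outputs an input record exactly, with probability bounded below over all distributions. If there is no such attack, then some total class of VC dimension one stays unlearnable with any number of releases.*

## 2 Preliminaries

Records lie in a countable set $\mathcal X$. Data distributions are finitely supported. This costs nothing in our upper bounds, since every distribution on $\mathcal X$ is a total variation (TV) limit of such distributions. We assume $d,m,n\ge1$, $\epsilon\le1$ and $\alpha\le 1/2$, and $\log$ is base two.

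A *class* is a set $\mathcal H\subseteq\{0,1,*\}^{\mathcal X}$, where $*$ means undefined [2]. It is *total* if $*$ never occurs. Its VC dimension is the largest size of a set on which it realizes all binary labelings. A distribution $Q$ on $\mathcal X\times\{0,1\}$ is *realizable* if some $h\in\mathcal H$ agrees with its whole support. We write $Q_{\mathcal X}$ for its marginal, and $\mathrm{err}(g;Q)=\Pr_{(x,y)\sim Q}[g(x)\ne y]$.

**Definition 2.1** (Differential privacy [14]). *An algorithm $A$ is $(\epsilon,\delta)$-DP if $\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E]+\delta$ for all events $E$ and all samples $S,S'$ that differ in one entry.*

A *release algorithm* is a randomized map $R$ from $\mathcal X^m$ to a countable set. Its input is $P=(x_1,\dots,x_m)$ and its output is $M$.

**Definition 2.2** (Sufficient release). *$R$ is $(d,\alpha,n,\epsilon,\delta)$-sufficient if every class of VC dimension at most $d$ has a learner $A(M,S)$ with two properties. It is $(\epsilon,\delta)$-DP in $S$ for each fixed $M$. Its expected error is at most $\alpha$ for each realizable $Q$, when $P\sim Q_{\mathcal X}^m$, $M=R(P)$ and, independently, $S\sim Q^n$. We say "sufficient for total classes" if this is required only of total classes.*

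**Definition 2.3** (Exposure). *A decoder of rate $b$ takes $M$, an integer $j\le m$ and a string $\sigma\in\{0,1\}^{bj}$. It returns a set $I\subseteq[m]$ of size $j$ and a tuple $v\in\mathcal X^I$. We say that $R$ $(t,b)$-exposes a distribution $D$ if some decoder of rate $b$ has the following property. With probability at least $9/10$ over $P\sim D^m$ and $M=R(P)$, there are $j\ge t$ and $\sigma$ for which it returns $v=P_I$.*

If all atoms of $D$ are at most $2^{-h}$, a decoder that ignores $M$ succeeds with probability at most $\sum_{j\ge t}2^{(b-h)j}$. So when $h\gg b$, almost all the information in the decoded records comes from the release.

### 2.1 Learning from a List

Our upper bounds use the cover-and-select method of [1, 7, 18] together with sample compression. Every class of VC dimension at most $d$ has a deterministic learner $\Theta$, the one-inclusion predictor, whose expected error from $j$ realizable examples is at most $d/(j+1)$ [2]. We extend $\Theta$ arbitrarily to other inputs.

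---

**Algorithm 1** $\mathcal A_{\mathsf{list}}$: Private learning from a list of records

**Input:** Finite set $\Lambda\subseteq\mathcal X$, private sample $S$, parameters $k,\epsilon$

1. Set $T\leftarrow\lceil18\ln(2k)\rceil$.
2. Let $\mathcal C$ contain the constant $0$ and every majority vote of $\Theta(S_1),\dots,\Theta(S_T)$ with $S_i\in(\Lambda\times\{0,1\})^{3d}$.
3. Output $g\in\mathcal C$ with probability proportional to $\exp(-\frac\epsilon2\cdot\#\{\text{mistakes of }g\text{ on }S\})$.

---

**Lemma 2.4.** *Let $0<\gamma<1/2$ and $\ell\ge1$. There are $k=O(\frac d\gamma\log^2\frac d\gamma)$ and $n=O(\frac{d\log k\log(2\ell)}{\gamma\epsilon})$ for which the following holds. Let $Q,Q'$ be realizable and within TV distance $\gamma$. Let $\Lambda$ be a random set of size at most $\ell$, independent of $S\sim Q^n$. Suppose that $\Lambda$ can be coupled with $k$ i.i.d. draws from $Q'_{\mathcal X}$ so that it contains them all with probability at least $1-2\gamma$. Then $\mathcal A_{\mathsf{list}}$ has expected error at most $27\gamma$ on $Q$. It is $(\epsilon,0)$-DP for every $\Lambda$.*

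*Proof.* Privacy is that of the exponential mechanism [19]. Label the $k$ draws according to $Q'$. For every distribution on these examples, some $3d$-tuple of them makes $\Theta$ err with probability at most $1/3$. By the minimax theorem, some mixture of tuples errs on each example with probability at most $1/3$. By Hoeffding's inequality, some majority of $T$ tuples is then correct on all $k$ examples.

There are $k^{3dT}$ ways to choose the positions of the tuples. So the probability that some such majority is consistent and has $Q'$-error above $\gamma$ is at most $k^{3dT}(1-\gamma)^{k-3dT}\le\gamma$. Hence $e^*=\min_{g\in\mathcal C}\mathrm{err}(g;Q)$ has expectation at most $5\gamma$.

Fix $\mathcal C$, and note that $|\mathcal C|\le1+(2\ell)^{3dT}$. By Chernoff bounds, with probability $1-\gamma$ the true and empirical errors of every $g\in\mathcal C$ are each at most twice the other plus $\gamma$. With probability $1-\gamma$, the output is within $\gamma$ of the least empirical error. The expected error is therefore at most $4\mathbb Ee^*+7\gamma\le27\gamma$. $\square$

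### 2.2 Small Hard Tasks

An *$(n,\epsilon,\delta)$-hard task* is a class $\mathcal G$ on a finite set $Z$, together with a prior on realizable distributions $\theta$. We require every $(\epsilon,\delta)$-DP learner with at most $n$ examples to have expected error at least $1/256$ under this prior.

**Lemma 2.5.** *For every $n$ there are hard tasks of VC dimension at most one, as follows.*

- *(a) An $(n,1,\frac1{100n})$-hard task with $\log|Z|=O(n)$.*
- *(b) A total $(n,\epsilon,0)$-hard task with $\log|Z|=O(\epsilon n+1)$.*
- *(c) An $(n,0.1,c_1/n^3)$-hard task consisting of the thresholds on some finite ordered set. Here $c_1>0$ is an absolute constant.*

This lemma is not our contribution. Part (b) is a case of a theorem of Feldman and Xiao [16], and (c) is from [3]. A separation like (a) was proved with random graphs in [20]; see also the account in [24] of a construction by D'Ambrosio. We give an explicit version that uses the traitor-tracing idea of [15].

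*Proof.* (a) Let $q=100n$ and $Z=[q]\times\{0,1\}^q\times\{0,1\}^q$. Given $y\in\{0,1\}^q$ and $K\in\{0,1\}^{q\times q}$, put
$$z_i=(i,\ K_{i,\cdot},\ a_i),\qquad a_i[j]=K_{j,i}\oplus y_i\ \ (j\ne i),\qquad a_i[i]=0.$$
The corresponding concept maps $z_i$ to $y_i$ and is undefined elsewhere. Any two distinct points in its domain determine their own labels, because $y_i=a_i[j]\oplus K_{j,i}$. So no pair is shattered. Let $\theta$ be uniform on the $q$ labeled points, with $y$ and $K$ uniformly random.

Let $g$ be the learner's output. Let $O$ be the set of indices in its sample, $U$ the remaining indices, and $\nu_j$ the multiplicity of index $j$. Condition on the sequence of sampled indices, on $y_O$, and on the columns $K_{\cdot,i}$ for $i\in O$. The block $K_{O,U}$ is still uniform, and the example with index $j$ is a function of the row $K_{j,U}$.

Fix the other rows of the block. By group privacy, the channel $w$ from $K_{j,U}$ to $g$ is $(\nu_j,\delta_j)$-DP, where $\delta_j=\nu_je^{\nu_j}/q$. Let $\bar w$ be its output law on a uniform input. For an input $r$, let $E=\{g:w(g|r)>2e^{\nu_j}\bar w(g)\}$. Then
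$$w(E|r)\le e^{\nu_j}\bar w(E)+\delta_j\le w(E|r)/2+\delta_j,$$
so $w(E|r)\le2\delta_j$. Also $w(g|r)\le2^q\bar w(g)$ for all $g$. The mutual information of this channel, in nats, is therefore at most $\nu_j+\ln2+2\nu_je^{\nu_j}\ln2$.

The columns of the block are independent, and so are its rows. Hence
$$\sum_{i\in U}\mathrm I(K_{O,i};g)\le \mathrm I(K_{O,U};g)\le\sum_{j\in O}\big(\nu_j+\ln2+2\nu_je^{\nu_j}\ln2\big).$$
We have $\mathbb E\sum_j\nu_je^{\nu_j}=ne(1+\frac{e-1}q)^{n-1}\le3n$. So the right side has expectation at most $6n$.

Take $i\in U$. The bits $y_i$ and $K_{U,U}$ are independent of $(K_{O,U},g)$. If $K_{O,i}$ were also independent of $g$, then $y_i$ would be independent of $(z_i,g)$, and $g$ would err on $z_i$ with probability $1/2$. By Pinsker's inequality, it errs with probability at least $\frac12-\sqrt{\mathrm I(K_{O,i};g)/2}$. By Jensen's inequality, the expected error is at least $\frac{q-n}{2q}-\sqrt{3n/q}>1/4$.

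(b) Let $Z$ be the non-root nodes of a complete binary tree of depth $\Delta=\lceil18(\epsilon n+2)\rceil$. The concepts are the indicators of root-to-leaf paths, which shatter no pair. For a uniformly random path, let $\theta$ be uniform on its nodes and their siblings.

For a fixed predictor, the error at each level lies in $[0,1]$ and has mean $1/2$ given the earlier levels. By the Azuma–Hoeffding inequality, the overall error is at most $1/3$ with probability at most $e^{-\Delta/18}$. The learner's output law on any sample is at most $e^{\epsilon n}$ times its law on a fixed sample. So its error exceeds $1/3$ with probability at least $1-e^{-2}$.

(c) Theorem 1 of [3] states the following. A $(0.1,O(1/(n^2\log n)))$-DP learner for thresholds on $N$ points, with error and failure probability $1/16$, needs $n=\Omega(\log^*N)$ examples. So for large $N$, every $(0.1,c_1/n^3)$-DP learner has expected error above $1/256$ on some $\theta$. These learners form a compact convex set, so finitely many $\theta$ suffice. The minimax theorem gives the prior. $\square$

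The next lemma combines a direct sum with the dilution argument of [1].

**Lemma 2.6.** *Let $0<p\le1/4$, and take an $(\lceil4pn/d\rceil,\epsilon,\delta)$-hard task of VC dimension at most one on $Z$. Then there is a class of VC dimension at most $d$ on $d|Z|+1$ points, with a prior, such that the following holds. Every learner that has at most $d/(4p)$ unlabeled public examples, and is $(\epsilon,\delta)$-DP in its $n$ labeled examples, has expected error at least $p/512$. The class is total if the original class is.*

*Proof.* Take the product of $d$ copies of the class on disjoint blocks, and one extra point labeled $0$. Draw $\theta_1,\dots,\theta_d$ independently from the prior. Give mass $p/d$ to each $\theta_j$, and the remaining mass to the extra point.

The blocks in which the examples fall are independent of $\theta_1,\dots,\theta_d$. By Markov's inequality, with probability at least $1/2$, block $j$ receives no public example and at most $4pn/d$ private examples. Condition on such an assignment and on everything in the other blocks. What remains is a private learner for the original task, so its expected error on $\theta_j$ is at least $1/256$. Summing over $j$ proves the lemma. $\square$

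## 3 Reconstructing Records from a Release

**Theorem 3.1** (Exposure of public records). *There are an absolute constant $C$ and a function $\psi:\mathbb N\to\mathbb N$ with the following property. Let $\alpha\le2^{-17}$, let $R$ read $m$ records, and put $\lambda=\log(md/\alpha)$. Suppose that one of these conditions holds.*

- *(a) $R$ is $(d,\alpha,n,1,\frac1{100n})$-sufficient, and $b=\lceil C(\alpha n/d+\lambda)\rceil$.*
- *(b) $R$ is $(d,\alpha,n,\epsilon,0)$-sufficient for total classes, and $b=\lceil C(\epsilon\alpha n/d+\lambda)\rceil$.*
- *(c) $R$ is $(d,\alpha,n,0.1,c_1/n^3)$-sufficient for total classes, and $b=\psi(\lceil\alpha n/d\rceil)+\lceil C\lambda\rceil$.*

*Then $R$ $(2^{-17}d/\alpha,\,b)$-exposes every distribution $D$ with $\max_xD(x)\le2^{-b}$.*

We need three lemmas. Fix a finite set $X_0$ that contains the support of $D$, and a set $Z$ of $N$ colors. For a coloring $c:X_0\to Z$, let $D_{c,z}$ be $D$ conditioned on $c(x)=z$. If that color has no mass, put $D_{c,z}=D$.

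Suppose that all atoms of $D$ are at most $\tau$ and that $c$ is uniform. Then $N\cdot D(c^{-1}(z))$ has mean $1$ and variance at most $N\tau$. Chebyshev's inequality gives
$$\Pr[\text{some color has no mass}]\le N^2\tau.\tag{1}$$

Let $D^{(L)}$ be the law of $L$ independent draws from $D$, conditioned to be distinct. Given colors $z_1,\dots,z_L$, we can generate $(c,x_1,\dots,x_L)$ in two ways.

- *Coloring first.* Draw $c$ uniformly, then draw each $x_i\sim D_{c,z_i}$ independently.
- *Records first.* Draw $(x_1,\dots,x_L)\sim D^{(L)}$, set $c(x_i)=z_i$, and color all other points uniformly.

**Lemma 3.2.** *If $L^2N\tau\le1$, these two laws are within TV distance $3L\sqrt{N\tau}$.*

*Proof.* Let $\pi\ge1-L^2\tau/2$ be the probability that $L$ independent draws are distinct. Put $r_i=N\cdot D(c^{-1}(z_i))$. On the support of the second law, the ratio of the first law to the second is $\pi/\prod_ir_i$. Taking expectations under the second law, the distance equals
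$$\mathbb E\Big(1-\pi\big/\textstyle\prod_ir_i\Big)_+\le(1-\pi)+\sum_i\mathbb E(r_i-1)_+.$$
The points $x_1,\dots,x_L$ contribute at most $NL\tau$ to $r_i$. Given these points, the remaining contribution has mean at most $1$ and variance at most $N\tau$. Thus $\mathbb E(r_i-1)_+\le NL\tau+\sqrt{N\tau}$, and the bound follows. $\square$

**Lemma 3.3.** *Let $U$ be a random subset of a finite set, and let $U'$ be an independent copy of $U$. Color the points of $U$ independently from a distribution $\mu$ on $Z$, and color all other points uniformly. The resulting coloring is within TV distance $\frac12\sqrt{\mathbb E N^{|U\cap U'|}-1}$ of uniform.*

*Proof.* Put $w(z)=N\mu(z)$. For a uniform color, $w$ has mean $1$ and second moment at most $N$. The density of the coloring with respect to the uniform law is $\rho(c)=\mathbb E_U\prod_{x\in U}w(c(x))$. Hence $\mathbb E\rho^2\le\mathbb EN^{|U\cap U'|}$. Apply the Cauchy–Schwarz inequality to $\frac12\mathbb E|\rho-1|$. $\square$

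**Lemma 3.4** (after [17]). *Let $P$ be a finitely supported random element of $\mathcal X^m$, let $\kappa>1$, and let $0<\xi<1$. The support of $P$ can be partitioned into cells, each carrying a pattern $(I,v)$, so that:*

1. *$P_I=v$ throughout the cell;*
2. *$\Pr[P_J=u\mid\text{cell}]\le\kappa^{-|J|}$ for all $J\subseteq[m]\setminus I$ and all $u$;*
3. *with probability at least $1-\xi$, the pattern of the cell containing $P$ is* heavy, *meaning that $\Pr[P_I=v]\ge\xi\kappa^{-|I|}$.*

*Proof.* Let $\Omega$ be the part of the support not yet assigned. Among patterns with $\Pr[P_I=v\mid\Omega]\ge\kappa^{-|I|}$, choose one with $|I|$ largest. The empty pattern always qualifies. Make $\Omega\cap\{P_I=v\}$ a cell, remove it, and repeat.

Maximality gives property 2. Every pattern chosen while $\Pr[\Omega]\ge\xi$ is heavy, and the later cells have total mass below $\xi$. $\square$

*Proof of Theorem 3.1.* Put $p=2^{15}\alpha$ and $t=d/(4p)=2^{-17}d/\alpha$. Let $n_0=\lceil4pn/d\rceil$, so that $n_0\le n$. Apply the relevant part of Lemma 2.5 with $n_0$ examples, and then apply Lemma 2.6. Call the resulting class $\mathcal G$, its domain $Z$ and its prior $\Pi$. Let $N=|Z|$, and set
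$$\xi=\alpha/5,\qquad\kappa=m^2N^2/\xi^2.$$
For suitable $C$ and $\psi$, the bounds on $N$ give $2^b\ge m\kappa/\xi$ in each case. In particular, the atoms of $D$ are at most $\tau=1/\kappa$.

**Lifting the task.** For a coloring $c:X_0\to Z$, let $\mathcal H_c$ consist of the functions $h\circ c$ with $h\in\mathcal G$, extended by $0$ outside $X_0$. This class has VC dimension at most $d$, and it is total if $\mathcal G$ is. Let $A_c$ be its learner from Definition 2.2.

For $\theta$ in the support of $\Pi$, define $Q_{c,\theta}$ as follows: draw $(z,y)\sim\theta$ and $x\sim D_{c,z}$, and return $(x,y)$. If every color has positive mass, then $Q_{c,\theta}$ is realizable by $\mathcal H_c$.

---

**Algorithm 2** $\mathcal B_{c,M}$: A learner for the small task

**Input:** Private sample $(z_1,y_1),\dots,(z_n,y_n)$

1. Draw $x_i\sim D_{c,z_i}$ independently for $i\in[n]$.
2. Set $g\leftarrow A_c\big(M,((x_i,y_i))_{i\le n}\big)$.
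3. Draw a fresh $x_z\sim D_{c,z}$ for each $z\in Z$, and output the predictor $z\mapsto g(x_z)$.

---

Step 1 treats each example separately, so $\mathcal B_{c,M}$ has the privacy parameters of $A_c$. Let $F(\theta,c,M)\in[0,1]$ be its expected error on $\theta$. This equals the expected error of $A_c(M,\cdot)$ on $Q_{c,\theta}$.

**Three experiments.** In each experiment, $\theta\sim\Pi$, the colors $z_1,\dots,z_m$ are i.i.d. from the marginal of $\theta$, and $M=R(P)$.

In the first, generate $(c,P)$ coloring first. Given $c$ and $\theta$, the tuple $P$ is an i.i.d. sample from the marginal of $Q_{c,\theta}$. Sufficiency and (1) give $\mathbb EF\le\alpha+\xi$.

In the second, generate $(c,P)$ records first. Lemma 3.2 gives $\mathbb EF\le\alpha+4\xi$. Now $P\sim D^{(m)}$, and $(P,M)$ is independent of $\theta$ and the $z_i$. For each value of $M$, apply Lemma 3.4 to the law of $P$ given $M$. Let $(I,v)$ be the pattern of the cell that contains $P$.

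The third experiment is like the second, except that we set $c(x_i)=z_i$ only for $i\in I$. All other points receive uniform colors.

To compare the last two experiments, condition on $\theta$, $M$, the cell, and the colors of $P_I$. Let $U$ be the set of records of $P$ at positions outside $I$, and let $U'$ be a conditionally independent copy. For fixed $U$, there are at most $\binom mj$ sets of $j$ positions, and at most $m^j$ ways to fill them with members of $U$. By property 2 of Lemma 3.4,
$$\mathbb E\binom{|U\cap U'|}{j}\le\binom mj\Big(\frac m\kappa\Big)^j.$$
Since $N^s=\sum_j\binom sj(N-1)^j$, we obtain
$$\mathbb EN^{|U\cap U'|}\le(1+mN/\kappa)^m\le e^{\xi^2}\le1+2\xi^2.$$
Apply Lemma 3.3 to the points of $X_0$ outside $P_I$. It shows that the laws of $(\theta,c,M)$ in the last two experiments are within distance $\xi$. So in the third experiment,
$$\mathbb EF\le\alpha+5\xi=2\alpha.\tag{2}$$

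**The pattern is large.** In the third experiment, condition on $P$, on $M$, and on the colors outside $P_I$. All of these are independent of $\theta$. The remaining colors are $|I|$ independent unlabeled examples from $\theta$. Completing $c$ with these examples and running $\mathcal B_{c,M}$ is a private learner with $|I|$ public examples.

If $|I|\le t$, Lemma 2.6 shows that the conditional expectation of $F$ is at least $p/512=64\alpha$. With (2), this gives $\Pr[|I|\le t]\le1/32$.

**Decoding.** Given $M$ and $j\ge1$, the number of heavy patterns of size $j$ is at most
$$\binom mj\kappa^j/\xi\le(m\kappa/\xi)^j\le2^{bj}.$$
The decoder uses $\sigma$ as an index into this list. For $P\sim D^{(m)}$, it succeeds with probability at least $1-1/32-\xi$. Passing to $D^m$ loses at most $m^2\tau\le\xi$. The success probability remains above $9/10$. $\square$

The string $\sigma$ in Definition 2.3 may depend on the release. It can be replaced by a short fingerprint of each record that does not.

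**Corollary 3.5** (Linkage attack). *In the setting of Theorem 3.1, let $\mathcal X=\{0,1\}^\ell$. Suppose that an attacker knows $R$, $D$, $M$, and $10(b+4)$ independent random parities of each input record. With probability at least $5/6$, the attacker outputs guesses for at least $2^{-17}d/\alpha$ input records, and at least $90\%$ of the guesses are exactly correct.*

*Proof.* The attacker tries every $j\ge t$ and every $\sigma$, and outputs any decoded pattern that agrees with the parities. A correct pattern is available with probability at least $9/10$. A pattern with at least $j/10$ wrong records passes with probability at most $2^{-(b+4)j}$. Summing over $j$ and $\sigma$ gives at most $\sum_{j\ge1}2^{-4j}=1/15$. $\square$

**Remark 1.** *The release must also be long. Suppose that $D$ has min-entropy $h\ge b+1$ and that $M$ has $s$ bits. A union bound over $M$, $j$ and $\sigma$ gives $9/10\le2^s\sum_{j\ge t}2^{(b-h)j}$. Hence $s\ge t(h-b)-2$.*

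**Theorem 3.6** (Tightness). *Let $\mathcal X=\{0,1\}^\ell$ and $0\le u\le\ell$. There is $m=O(\frac d\alpha\log^2\frac d\alpha)$ such that publishing $m$ records, each with its last $u$ bits erased, is $(d,\alpha,n,\epsilon,0)$-sufficient for*
$$n=O\Big(\frac{d}{\alpha\epsilon}\,\log\frac d\alpha\,\Big(u+\log\frac d\alpha\Big)\Big).$$
*This release does not $(1,b)$-expose the uniform distribution for any $b\le u-2$.*

*Proof.* Apply Lemma 2.4, with $\gamma=\alpha/27$, to the list of all $m2^u$ completions. Under the uniform distribution, each guess for $j$ records is correct with probability at most $2^{-uj}$. So a decoder succeeds with probability at most $\sum_{j\ge1}2^{(b-u)j}\le1/3$. $\square$

Thus both the number of records and the rate in Theorem 3.1(a,b) are optimal up to logarithmic terms.

## 4 From Reconstruction to a Characterization

We now fix $R$ and give the learner $r$ releases, computed from independent batches of $m$ records each. A *guesser* receives one release $M=R(P)$, where $P\sim D^m$, together with $s$ further independent draws from $D$. It does not know $D$. It outputs one record or abstains, and it succeeds if its output is an entry of $P$.

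**Definition 4.1** (Guessing probability).
$$\eta(R)=\sup_{s,\ \text{guesser}}\ \inf_D\ \Pr[\text{the guesser succeeds}].$$

**Theorem 4.2** (Characterization). *Let $R$ be any release algorithm.*

1. *Suppose that $\eta(R)>0$, and let $\alpha,\epsilon>0$ and $0<\delta<1/2$. Then every class of VC dimension $d<\infty$ has an $(\epsilon,\delta)$-DP learner with expected error at most $\alpha$. It uses $r=O(1)$ releases and $n=O(\frac1\epsilon\log\frac1{\epsilon\delta})$ private examples. The constants depend only on $R$, $d$ and $\alpha$.*
2. *Suppose that $\eta(R)=0$. Then there is a total class of VC dimension one with the following property. For all $r$ and $n$, no $(0.1,c_1/n^3)$-DP learner with $r$ releases and $n$ examples achieves expected error at most $1/512$ on all realizable distributions.*

For part 1 we turn the attack into a private algorithm, using subsample-and-aggregate as in [6]. The teachers now vote on the identity of a public record. We aggregate the votes with the stability-based histogram (see [11]). It adds $\mathsf{Lap}(2/\epsilon)$ to each nonzero count and outputs the items whose noisy count exceeds $1+2\ln(2/\delta)/\epsilon$. It is $(\epsilon,\delta)$-DP.

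---

**Algorithm 3** $\mathcal A_{\mathsf{recover}}$: Private learning from a guessable release

**Input:** Releases $M_1,\dots,M_r$, a guesser that uses $s$ samples, a private sample, number of teachers $K$

1. Split the private sample into $rK$ groups of size $s$ and a remainder $S$.
2. For each $a\in[r]$, run the guesser on $M_a$ with each of $K$ unused groups. Apply the histogram to the $K$ votes.
3. Let $\Lambda$ be the set of all records output in Step 2. Output $\mathcal A_{\mathsf{list}}(\Lambda,S)$.

---

*Proof of part 1.* Each private example enters only one private mechanism, so the algorithm is $(\epsilon,\delta)$-DP.

Fix a guesser that succeeds with probability at least $\eta>0$ on every distribution. Let $Q$ be realizable with marginal $D$, and put
$$\gamma=\frac\alpha{27},\qquad\phi=\frac{\gamma^s\eta}{2m},\qquad\rho=\frac{\gamma^m\eta}{2m}.$$
Let $f_M(x)$ be the probability that the guesser outputs $x$, given $M$ and $s$ fresh draws from $D$. For $P\sim D^m$, $M=R(P)$ and a uniform $i\in[m]$, define
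$$\mu(x)=\Pr[x_i=x\text{ and }f_M(x)\ge\phi].$$

We claim that $\mu(B)\ge\rho$ whenever $D(B)\ge\gamma$. Let $D_B$ be $D$ conditioned on $B$. Define $f_M^B$ like $f_M$, with fresh draws from $D_B$. Then $f_M\ge\gamma^sf_M^B$. For $P\sim D_B^m$, the guesser's guarantee gives $\mathbb Ef^B_M(x_i)\ge\eta/m$. So $f_M^B(x_i)\ge\eta/(2m)$ with probability at least $\eta/(2m)$. A batch drawn from $D$ lies in $B$ with probability at least $\gamma^m$, which proves the claim.

Now let $B=\{x:\mu(x)<\rho D(x)\}$. Then $\mu(B)<\rho$, so $D(B)<\gamma$. Let $Q'$ be $Q$ conditioned on $x\notin B$.

For the analysis, choose a uniform record $x_i$ in each batch. If $x_i\notin B$ and $f_M(x_i)\ge\phi$, mark it with probability $\rho D(x_i)/\mu(x_i)$. Each batch independently yields a marked record with probability at least $\rho/2$, and each marked record has law $Q'_{\mathcal X}$. Let $k$ be as in Lemma 2.4. With $r=O(k/\rho)$, at least $k$ records are marked with probability at least $1-\gamma$.

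Each marked record receives each teacher's vote independently, with probability at least $\phi$. Take $K=O(\frac1{\phi\epsilon}\log\frac r{\gamma\delta})$. By Chernoff and Laplace tail bounds, all marked records enter $\Lambda$ with probability at least $1-\gamma$. Since $|\Lambda|\le rK$, Lemma 2.4 completes the proof. $\square$

*Proof of part 2.* Fix $r$, $n$ and a finite set $E\subset\mathcal X$. We first build a class that defeats these values of $r$ and $n$, on a finite set disjoint from $E$. Take the thresholds of Lemma 2.5(c), including the zero function, on $N$ colors and with prior $\Pi$. Put $L=rm+n+1$ and $s=L-m$. Let $\zeta>0$. Below, $o(1)$ refers to $\zeta\to0$ with everything else fixed.

**A prior that defeats all guessers.** The guessers with $s$ samples form a convex set, which is compact in the product topology. For each $D$, the success probability is continuous and affine on this set. Since $\eta(R)=0$, each guesser succeeds with probability below $\zeta$ on some $D$. By compactness, finitely many $D$ suffice. The minimax theorem gives a prior on them under which every guesser succeeds with probability at most $\zeta$.

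Guessing the first fresh sample shows that $\mathbb E\max_xD(x)^2\le\zeta$. Guessing a uniform element of $E$ shows that $\mathbb E D(E)\le|E|\zeta$. Discard the distributions with an atom above $\zeta^{1/4}$ or with $D(E)>1/2$. They have prior mass $o(1)$. Condition each remaining distribution on avoiding $E$, and call the new prior $\mathcal P$.

All atoms are now at most $\tau=2\zeta^{1/4}$. Moreover, for small $\zeta$, every guesser succeeds with probability at most $2^{L+2}\zeta$, even when its batch and its fresh samples are drawn jointly from $D^{(L)}$. The factors are $2$ for discarding, $2^L$ for avoiding $E$, and $2$ for distinctness. Let $X_0$ be the union of the supports.

**Removing the releases.** Define $\mathcal H_c$ as in Section 3. Suppose, for a contradiction, that every $\mathcal H_c$ has a $(0.1,c_1/n^3)$-DP learner $A_c$ with expected error at most $1/512$.

Draw $\theta\sim\Pi$, $D\sim\mathcal P$ and $(z_i,y_i)_{i\le L}\sim\theta^L$. Generate $(c,x_1,\dots,x_L)$ coloring first. Use the first $rm$ records to compute the releases, the next $n$ as private examples, and the last as a test example. By (1), $A_c$ errs on the test example with probability at most $1/512+o(1)$. By Lemma 3.2, the same holds if we generate the records first.

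In the latter experiment, let $Y$ consist of the releases and the last $n+1$ records. Let $U$ be the set of the first $rm$ records, and let $U'$ be an independent copy of $U$ given $Y$.

A guesser that holds one release and the $s$ records outside its batch can generate the other releases. It can therefore form $Y$, sample $U'$, and output a uniform element of $U'$. Summing over the $r$ batches gives
$$\Pr[U\cap U'\ne\emptyset]\le r\cdot rm\cdot2^{L+2}\zeta.$$
Hence $\mathbb EN^{|U\cap U'|}\le1+N^{rm}\Pr[U\cap U'\ne\emptyset]=1+o(1)$.

Condition on $Y$, $\theta$ and the last $n+1$ pairs $(z_i,y_i)$. The law of $U$ is then its law given $Y$. Apply Lemma 3.3 outside the last $n+1$ records, and average using Jensen's inequality. It follows that giving $U$ uniform colors changes the error probability by $o(1)$.

Next replace $D^{(L)}$ by $D^{rm}\otimes D^{(n+1)}$, at a TV cost of at most $L^2\tau$. Finally, use Lemma 3.2 to generate the last $n+1$ records coloring first. The error probability is still at most $1/512+o(1)$.

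Now $D$, $c$ and the releases are independent of $\theta$ and its examples. The error probability is therefore that of a mixture of the private learners in Algorithm 2. By hardness, it is at least $1/256$. This is a contradiction for small $\zeta$. So some $\mathcal H_c$ has no such learner.

**One class for all sample sizes.** Enumerate the pairs $(r,n)$. Apply the construction to each, with $E$ the union of the earlier sets $X_0$. Take the union of the resulting classes. Points in different sets $X_0$ are never both labeled $1$, and within one set the concepts are nested. So the union has VC dimension one. A learner for the union would learn each of the classes. $\square$

When $R$ processes one record at a time, it is a noisy channel, and $\eta(R)$ also determines the cost of learning.

**Theorem 4.3** (Noisy public records). *Let $m=1$ and $\eta=\eta(R)>0$. Then*
$$\eta=\inf_D\sum_M\max_xD(x)\Pr[R(x)=M].$$

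1. *For some $k=O(\frac d\alpha\log^2\frac d\alpha)$, a collection of $r=O(k/\eta)$ releases is $(d,\alpha,n,\epsilon,0)$-sufficient with $n=O(\frac{d}{\alpha\epsilon}\log k\log\frac k\eta)$.*
2. *If $\alpha\le2^{-17}$ and $r$ releases are $(d,\alpha,n,1,\frac1{100n})$-sufficient, then $\alpha n/d+\log(rd/\alpha)=\Omega(\log(1/\eta))$.*

*Proof.* For a fixed $D$, fresh samples are independent of the record and its release. So no guesser beats the displayed sum. Conversely, for $s=0$ a prior on distributions is equivalent to its mean. The compactness and minimax argument above then gives one guesser, with $s=0$, that recovers every fixed record with probability at least the infimum. This proves the formula.

For part 1, let $\Lambda$ be the set of this guesser's $r$ outputs. In the analysis, thin its successes so that every record is recovered with probability exactly $\eta$. The recovered records are then i.i.d. from the marginal. Apply a Chernoff bound and Lemma 2.4.

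For part 2, let $b$ be as in Theorem 3.1(a) with $m=r$. Suppose that $\eta\le2^{-b}/(8r)$. Choose $D$ for which the displayed sum is at most $2\eta$. Its atoms are then at most $2\eta\le2^{-b}$, so the theorem applies.

For a fixed set of $j$ positions, independence shows that the best guess is correct with probability at most $(2\eta)^j$. A union bound over positions and advice strings bounds the success probability of any decoder by $\sum_{j\ge1}(2^b\cdot r\cdot2\eta)^j\le1/3$. This contradicts the theorem. Hence $\log(1/\eta)<b+\log r+3$. $\square$

## 5 Discussion

**Implications for substitutes for public data:** Theorem 4.2 is often easy to apply. On an infinite domain, every release of bounded length has $\eta(R)=0$. This includes any model with a fixed number of finite-precision parameters. On $\mathbb N^k$, deleting one coordinate from every record also gives $\eta(R)=0$. In both cases it suffices to consider uniform distributions on large sets or boxes. In contrast, publishing each record with any fixed positive probability is enough, and so is adding integer noise from a fixed distribution.

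**Scope of the results:** The release must be chosen before the task, and it must work on all realizable distributions. This is the guarantee that raw public data provides in [6]. Our results do not rule out safe releases designed for one task or for a restricted family of distributions. They are also information-theoretic, and we make no claim that the decoders are efficient.

The tight rate under approximate privacy uses partial classes and constant $\epsilon$. For total classes we obtain the tight rate under pure privacy. Under approximate privacy we obtain only a rate that is independent of the record length, and the function $\psi$ in Theorem 3.1(c) is a tower. Smaller total hard tasks of bounded VC dimension would improve it through the same reduction. It remains open to characterize the releases that suffice for one given class.
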